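\documentclass[11pt,leqno]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage{enumitem}
\usepackage{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}

\numberwithin{equation}{section}
\numberwithin{algorithm}{section}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fs}{\mathfrak{s}}
\DeclareMathOperator{\grad}{grad}
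\DeclareMathOperator{\Proj}{Proj}

\title{Global convergence of stochastic gradient descent\\
for kernel-based potential mean-field games\\
with positive random features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider potential mean-field games with quadratic control cost and constant additive noise. The interaction cost and the terminal maximum mean discrepancy (MMD) penalty are given by translation-invariant kernels with a finite sixth spectral moment. Such games are solved in practice by backpropagation through simulated paths, and the resulting loss is nonconvex. We prove that this training converges globally when the drift is the logarithmic gradient of a positive combination of $m$ frozen random features, with separate coefficients at each of $q$ time steps. From any initialization, and with as few as two paths per batch, projected stochastic gradient descent stopped at a random one of $n$ iterations returns a drift with expected Nash gap $O(n^{-1/4}+m^{-1/2}+q^{-1/2})$. For repulsive interactions the same bound holds for the excess over the minimal potential. Neither the horizon nor the cost weights need be small. The constant is very large. It depends on these parameters, the noise level and the spectral moment, but not on the dimension or on the initial and target laws. Training the penalty weight together with the drift also solves the terminal-constrained problem at a polynomial rate, provided that the interaction is repulsive and the constraint has a multiplier in the reproducing kernel Hilbert space.
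\end{abstract}

\section{Introduction}\label{sec:intro}

A mean-field game (MFG) \cite{LL,HMC} describes a continuum of agents, each of whom optimizes against the distribution of the others. In a potential MFG, equilibria can be sought by minimizing one functional of the common drift. The \emph{direct method} \cite{HE,CL} does this numerically. It represents the drift by a network, simulates a batch of paths, differentiates the sampled cost and takes a gradient step.

Nakano \cite{Nak} develops this method for the potential
\begin{equation}\label{eq:intro}
 \frac12\EE\int_0^T|u(t,X_t)|^2dt
 +\frac c2\int_0^T\!\!\iint W(x,y)\,\nu_t(dx)\nu_t(dy)\,dt
 +\lambda\gamma_K(\nu_T,\mu_T)^2 .
\end{equation}
Here $dX_t=u(t,X_t)dt+\sigma dB_t$, the law of $X_t$ is $\nu_t$, and $\gamma_K$ is the MMD of a kernel $K$. He estimates both kernel terms without bias by random Fourier $U$-statistics. He also proves that, as $\lambda\to\infty$, near-minimizers of \eqref{eq:intro} attain the value of the planning problem, in which $\nu_T=\mu_T$ is imposed. For $c=0$ this is the Schr\"odinger bridge problem. As he points out, the theorem leaves open whether stochastic gradient descent (SGD) produces such near-minimizers. There is a real obstacle: the loss can have poor local minima even when the model contains the optimal drift (Example~\ref{ex:spurious}).

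In this paper, we construct a drift model from the kernels $K$ and $W$ and prove that projected SGD trains it to an approximate equilibrium from every initialization. The loss, the estimators and the backpropagated gradient are those of \cite{Nak}. The Nash gap is the amount that one agent can save by deviating. Under a moment condition on the kernels we obtain
\[
 \EE[\text{Nash gap of the trained drift}]\le C\bigl(n^{-1/4}+m^{-1/2}+q^{-1/2}\bigr)
\]
for $n$ iterations, $m$ features and $q$ time steps. The gap is measured in the continuous-time game against all controls. The bound therefore includes the optimization, sampling, approximation and discretization errors.

The proof has two main ingredients. The first is a descent direction. We move the drift towards the \emph{best response} to its own population flow, with a speed that increases exponentially in $t$. The loss then decreases at a rate comparable to the Nash gap, uniformly in the time step. To use this direction, the model must approximate every best response that can arise during training, with bounded coefficients. The second ingredient provides this. The Hopf--Cole transform of every such best response is a positive mixture of random products of the functions $1+\cos(\xi\cdot x+\zeta)$, and the mixing density has an $L^2$ bound that is free of the dimension.

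\paragraph{Relation to existing convergence results.}
Carmona and Lauri\`ere \cite{CL} bound the error of the direct method in terms of the minimum of the discretized problem. He, Filipovi\'c and Gonon \cite{HFG} analyse random feature policies for single-agent control. They assume a Fourier condition on a benchmark policy and exact empirical minimization. Gonon \cite{Gon} includes the training error for linear Black--Scholes type equations, where the fitting problem is convex. In \cite{ALFN,CDLL}, random features serve to evaluate the mean-field coupling.

Global convergence of policy gradient is known for linear-quadratic mean-field models \cite{CLT}. Convergence results for nonlinear diffusion models mostly concern iterations or flows in a space of controls. They include policy gradient under structural conditions \cite{RSZ}, gradient and actor--critic flows under regularity assumptions on the iterates \cite{ZL,ZZH}, gradient descent of a planner \cite{Mey}, and mirror descent under curvature bounds \cite{FH}. Conditional gradient methods \cite{LP} compute a best response at each step. For us the best response appears only in the proof.

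The closest result on the loss landscape is due to Bhandari and Russo \cite{BR}. For finite-horizon Markov decision processes they exclude suboptimal stationary points, under a coverage condition, when a time-dependent policy class contains an optimal policy; see \cite{CHZ} for quantitative conditions. Theorem~\ref{thm:landscape} is a mean-field counterpart that tolerates approximation error and is uniform in the number of time steps. We are not aware of an earlier global rate for the direct method, with a finite model and a fixed batch size, on a class of diffusion MFGs with costs that are nonconvex in the state.

Several of our tools are borrowed. Positive random features appear in \cite{SC,Cho}, products of random degree in \cite{KK}, and positive mixtures for Schr\"odinger potentials in \cite{KGB}. Exponential time weights are standard for backward SDEs \cite{EPQ}. Our SGD lemma is the Moreau envelope argument of Davis and Drusvyatskiy \cite{DD}.

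\paragraph{Scope.}
The convergence theorems concern the model of Section~\ref{sec:features}, trained by projected SGD with a random stopping index. They do not cover the multilayer networks and the Adam optimizer used in the experiments of \cite{Nak}. The constant that we obtain is doubly exponential in $(\lambda+|c|T)/\sigma^2$, so the bounds are no guide to tuning. It is uniform in $d$ for fixed weights and a fixed spectral moment. When all $d$ coordinates are controlled and the Gaussian bandwidth is $1/d$, an effective penalty has to grow with $d$, and we claim no polynomial bound in that regime. We allow any number of frozen coordinates that describe heterogeneous agents. Interactions through the controls are not covered.

\paragraph{Contributions.}
Under assumption (A) of Section~\ref{sec:kernels}, we prove the following.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Best responses have an exact representation by positive random features (Theorem~\ref{thm:rep}). One sample of features approximates all of them (Lemma~\ref{lem:approx}).
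\item The Nash gap is bounded by the first-order stationarity of the loss, the error in approximating the best response, and a discretization term (Theorem~\ref{thm:landscape}). This also holds for any bounded network that has its own linear output layer at each time step.
\item Projected SGD on our model converges globally at the rate above, for repulsive and for attractive interactions (Theorem~\ref{thm:main}). In the repulsive case its outputs satisfy the near-optimality hypothesis of \cite{Nak} almost surely along a suitable schedule (Corollary~\ref{cor:limit}).
\item For repulsive interactions, one run of SGD in the drift and the penalty weight solves the planning problem at a polynomial rate, up to a defect that vanishes when the constraint has a multiplier of prescribed norm in the Hilbert space of $K$ (Theorem~\ref{thm:planning}).
\end{enumerate}

Section~\ref{sec:setting} defines the game and the Nash gap. Section~\ref{sec:features} constructs the features. Section~\ref{sec:convergence} states the algorithm and the convergence theorems, and Section~\ref{sec:proofs} contains the proofs.

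\paragraph{Notation.}
Fix integers $1\le r\le d$. We identify $\RR^r$ with the span of the first $r$ coordinate vectors of $\RR^d$, and write $\xi'$ for the projection of $\xi\in\RR^d$ onto it. The operators $\nabla$ and $\Delta$ act on these $r$ coordinates only, and $|\nabla^jF|$ is the operator norm of the $j$th derivative. The setting of \cite{Nak} is $r=d$. We write $\cL(X)$ for the law of $X$, $a_+=\max(a,0)$, and $\sP F=\int F\,d\sP$.

\section{Kernel costs and the Nash gap}\label{sec:setting}

\subsection{Kernel embeddings}\label{sec:kernels}

We assume throughout:
\begin{enumerate}
\item[(A)] There are probability measures $\rho_K,\rho_W$ on $\RR^d$ such that
\[
 K(x,y)=\int\cos(\xi\cdot(x-y))\rho_K(d\xi),\qquad
 W(x,y)=\int\cos(\xi\cdot(x-y))\rho_W(d\xi),
\]
and $\rho:=(\rho_K+\rho_W)/2$ satisfies $\int|\xi'|^6\rho(d\xi)\le S<\infty$.
\end{enumerate}
If both kernels equal $e^{-a|x-y|^2}$, one can take $S=120(ar)^3$.

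For finite signed measures put $K\mu(x)=\int K(x,y)\mu(dy)$ and $\langle\mu,\tilde\mu\rangle_K=\int K\mu\,d\tilde\mu$. The associated seminorm is given by
\[
 \|\mu\|_K^2=\int\Bigl|\int e^{\mathrm{i}\xi\cdot x}\mu(dx)\Bigr|^2\rho_K(d\xi),
\]
and $\gamma_K(\mu,\tilde\mu)=\|\mu-\tilde\mu\|_K$. We have $|K\mu|\le\|\mu\|_K\le|\mu|(\RR^d)$. If $X-Y$ takes values in $\RR^r$, then
\begin{equation}\label{eq:coupling}
 \|\cL(X)-\cL(Y)\|_K^2\le\int\bigl(\EE|\xi'\cdot(X-Y)|\bigr)^2\rho_K(d\xi).
\end{equation}
The same notation and bounds apply to $W$.

\subsection{The potential game}

Fix $T,\sigma>0$, $c\in\RR$, and probability measures $\mu_0,\mu_T$ on $\RR^d$. The interaction is called \emph{repulsive} if $c\ge0$. A \emph{control} $\alpha$ consists of a filtered probability space, an $r$-dimensional Brownian motion $B$, an $\mathcal F_0$-measurable $X_0\sim\mu_0$, and a progressively measurable $\RR^r$-valued process $\alpha_t$ with
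$\cK(\alpha):=\frac12\EE\int_0^T|\alpha_t|^2dt<\infty$. Put
\[
 X_t^\alpha=X_0+\int_0^t\alpha_s\,ds+\sigma B_t,\qquad
 \nu_t^\alpha=\cL(X_t^\alpha),\qquad
 \gamma(\alpha)=\gamma_K(\nu_T^\alpha,\mu_T)\le2 .
\]
We identify a feedback drift with the control that it generates. For $\lambda\ge0$ the potential is
\[
 J_\lambda(\alpha)=\cK(\alpha)+\frac c2\int_0^T\|\nu_t^\alpha\|_W^2\,dt+\lambda\gamma(\alpha)^2 .
\]
The penalized and the constrained values are
\[
 H_\lambda=\inf_\alpha J_\lambda(\alpha),\qquad
 H_\infty=\inf\{J_0(\alpha):\nu_T^\alpha=\mu_T\}.
\]

When the population uses $\alpha$, an agent faces the running cost $f_t^\alpha=cW\nu_t^\alpha$ and the terminal cost $g^\alpha=2\lambda K(\nu_T^\alpha-\mu_T)$. If the agent uses $\tilde\alpha$, the total cost is
\[
 I(\tilde\alpha\,|\,\alpha)=\cK(\tilde\alpha)+\int_0^T\!\!\int f_t^\alpha\,d\nu_t^{\tilde\alpha}\,dt+\int g^\alpha\,d\nu_T^{\tilde\alpha}.
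\]
The \emph{Nash gap} is
\[
 \cE_\lambda(\alpha)=I(\alpha\,|\,\alpha)-\inf_{\tilde\alpha}I(\tilde\alpha\,|\,\alpha)\ge0 .
\]
It vanishes exactly at equilibria. Expanding the squares gives
\begin{equation}\label{eq:expand}
\begin{split}
 J_\lambda(\tilde\alpha)-J_\lambda(\alpha)
 ={}&I(\tilde\alpha\,|\,\alpha)-I(\alpha\,|\,\alpha)\\
 &+\frac c2\int_0^T\|\nu_t^{\tilde\alpha}-\nu_t^\alpha\|_W^2\,dt
 +\lambda\|\nu_T^{\tilde\alpha}-\nu_T^\alpha\|_K^2 .
\end{split}
\end{equation}
Let $c\ge0$. Taking the infimum over all $\tilde\alpha$, and then over those with terminal law $\mu_T$, we get
\begin{equation}\label{eq:convex}
 J_\lambda(\alpha)\le H_\lambda+\cE_\lambda(\alpha),\qquad
 J_0(\alpha)+2\lambda\gamma(\alpha)^2\le H_\infty+\cE_\lambda(\alpha).
\end{equation}
The first inequality is the usual gap bound for convex potential games; see \cite{LP}.

\subsection{Best responses on a time grid}

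Let $q\ge1$, $h=T/q$ and $t_k=kh$. Given a control $\alpha$, set
\[
 V_l=hf^\alpha_{t_l}+\mathbf 1_{\{l=q\}}g^\alpha,\qquad l=1,\dots,q .
\]
Put $\psi^\alpha(T,\cdot)=1$, and for $t\in[t_k,t_{k+1})$ define
\begin{equation}\label{eq:psi}
 \psi^\alpha(t,x)=\EE\exp\Bigl(-\frac1{\sigma^2}\sum_{l=k+1}^qV_l(x+\sigma B_{t_l-t})\Bigr),\qquad
 \tilde u^\alpha=\sigma^2\nabla\log\psi^\alpha .
\end{equation}
This is the Hopf--Cole formula for the optimal feedback of one agent, when the running cost is replaced by its Riemann sum; see \eqref{eq:verify} below. We call $\tilde u^\alpha$ the \emph{best response} to $\alpha$.

From now on, $C$ denotes a constant that depends only on $c,T,\sigma,S$ and on those of the parameters $R,G,L,\beta$ that occur in the statement at hand. Any further dependence on $\lambda$ is stated. In particular, $C$ never depends on $d,r,\mu_0,\mu_T$ or on the numbers of features, time steps, samples and iterations.

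\section{Positive random features}\label{sec:features}

\subsection{Construction of the drift}

Let $\sQ$ be the law of a pair $(\xi,\zeta)$, where $\xi\sim\rho$ and $\zeta$ is independent and uniform on $\RR/2\pi\mathbb Z$. Let $\sP$ be the law of $\omega=(D,(\xi_i,\zeta_i)_{i\le D})$, where $\PP(D=k)=2^{-k}$ for $k\ge1$ and, given $D$, the pairs are i.i.d.\ with law $\sQ$. Define
\[
 \chi(x;\xi,\zeta)=\frac{1+\cos(\xi\cdot x+\zeta)}2,\qquad
 \varphi(x;\omega)=\prod_{i=1}^D\chi(x;\xi_i,\zeta_i),\qquad
 \ell(\omega)=1+\sum_{i=1}^D|\xi_i'| .
\]
Since $\EE D^6=9366<5^6$, Minkowski's inequality gives $\sP\ell^6\le(1+5S^{1/6})^6$.

Draw $\omega_1,\dots,\omega_m$ independently from $\sP$, and let $\sP_m$ be their empirical measure. Repeat the draw until
\begin{equation}\label{eq:accept}
 \sP_m\ell^6\le2(1+5S^{1/6})^6 .
\end{equation}
Each attempt succeeds with probability at least $1/2$. The features are then frozen. For $R>0$ put
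\[
 |\vartheta|_m^2=\frac1m\sum_{j=1}^m\vartheta_j^2,\qquad
 \Theta=\{\vartheta\in[0,\infty)^m:|\vartheta|_m\le R\}.
\]
Our model for the drift at one time step is
\begin{equation}\label{eq:model}
 b_\vartheta(x)=1+\frac1m\sum_{j=1}^m\vartheta_j\varphi(x;\omega_j),\qquad
 u_\vartheta=\sigma^2\nabla\log b_\vartheta,\qquad\vartheta\in\Theta .
\end{equation}
The drift is not linear in $\vartheta$. It does, however, satisfy
\begin{equation}\label{eq:pseudo}
 \partial_\vartheta u_\vartheta[\tilde\vartheta-\vartheta]
 =\sigma^2\nabla\frac{b_{\tilde\vartheta}}{b_\vartheta}
 =\frac{b_{\tilde\vartheta}}{b_\vartheta}\,(u_{\tilde\vartheta}-u_\vartheta).
\end{equation}
The class that corresponds to infinitely many features is
\[
 \mathcal B_R=\Bigl\{1+\int p(\omega)\varphi(\cdot\,;\omega)\sP(d\omega):\ p\ge0,\ \sP p^2\le R^2\Bigr\}.
\]

\begin{lem}[Regularity]\label{lem:reg}
Let $b\in\mathcal B_R$, or let $b=b_\vartheta$ with $\vartheta\in\Theta$. Put $u=\sigma^2\nabla\log b$. Then $1\le b\le1+R$, $|\nabla^jb|\le C$ for $j\le3$, and $|\nabla^ju|\le C$ for $0\le j\le2$. Moreover, each $F\in\{b,\nabla b,u\}$ satisfies
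\[
 \EE|F(x+\sigma B_t)-F(x)|^2\le Ct,\qquad x\in\RR^d,\ t\ge0 .
\]
\end{lem}

\subsection{Representation and approximation of best responses}

For $G\ge0$ set
\[
 R(G)=\exp\bigl(12(G+|c|T)/\sigma^2\bigr).
\]

\begin{thm}[Positive representation]\label{thm:rep}
Suppose that $(A)$ holds, and let $\alpha$ be a control with $2\lambda\gamma(\alpha)\le G$. For each $k<q$ there is a number $c_k>0$ such that
\[
 c_k\psi^\alpha(t,\cdot)\in\mathcal B_{R(G)},\qquad t\in[t_k,t_{k+1}).
\]
\end{thm}

The hypothesis always holds with $G=4\lambda$. The best responses met during training depend on the sampled features, so we need an approximation that is uniform over $\mathcal B_R$. For a probability measure $\nu$ on $\RR^d$ put
\[
 \delta(\nu)=\sup_{b\in\mathcal B_R}\ \min_{\vartheta\in\Theta}
 \bigl\|(b_\vartheta-b,\nabla b_\vartheta-\nabla b)\bigr\|_{L^4(\nu;\RR^{1+r})} .
\]

\begin{lem}[Uniform approximation]\label{lem:approx}
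For every deterministic $\nu$, we have $\EE\,\delta(\nu)^2\le Cm^{-1/2}$.
\end{lem}

The three results of this section are proved in Sections~\ref{sec:p-reg}--\ref{sec:p-approx}.

\section{Training landscape and convergence analysis}\label{sec:convergence}

\subsection{Stationary points of the discretized potential}

In this subsection $(u_\vartheta)_{\vartheta\in\Theta}$ is any family of Borel maps $\RR^d\to\RR^r$ with the following property.
\begin{enumerate}
\item[(P)] The set $\Theta$ is a compact convex subset of a Euclidean space. The map $\vartheta\mapsto u_\vartheta(x)$ is continuously differentiable, with derivative bounded uniformly in $(\vartheta,x)$. There is $L\ge1$ such that $|u_\vartheta|\le L$ and
\[
 \partial_\vartheta u_\vartheta(x)[\tilde\vartheta-\vartheta]
 =\varpi\,\bigl(u_{\tilde\vartheta}(x)-u_\vartheta(x)\bigr)
 \quad\text{for some }\varpi=\varpi(\vartheta,\tilde\vartheta,x)\in[1/L,L].
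\]
\end{enumerate}
The model \eqref{eq:model} satisfies (P) with $L=C$, by \eqref{eq:pseudo} and Lemma~\ref{lem:reg}. A network with a bounded last hidden layer also satisfies (P), with $\varpi=1$, as a function of its output weights in a compact convex set.

For $\theta=(\theta_0,\dots,\theta_{q-1})\in\Theta^q$, let $\bar\alpha^\theta$ be the control given by
\[
 \bar\alpha_t^\theta=u_{\theta_k}(\bar X_{t_k}),\qquad t\in[t_k,t_{k+1}),
\]
where $\bar X$ is its own state process. Thus $(\bar X_{t_k})_k$ is the Euler--Maruyama scheme. With $\bar\nu_t^\theta=\cL(\bar X_t)$, the population loss is
\[
 F_\lambda(\theta)=\cK(\bar\alpha^\theta)+\frac{ch}2\sum_{k=1}^q\|\bar\nu^\theta_{t_k}\|_W^2+\lambda\gamma(\bar\alpha^\theta)^2 .
\]
We measure first-order stationarity, and the error in approximating the best response, by
\begin{align*}
 \fg_\lambda(\theta)&=\sup_{\tilde\theta\in\Theta^q}\Bigl(-\frac{d}{ds}F_\lambda\bigl(\theta+s(\tilde\theta-\theta)\bigr)\Big|_{s=0+}\Bigr),\\
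 \fa_\lambda(\theta)&=h\sum_{k=0}^{q-1}\min_{\vartheta\in\Theta}\int\bigl|u_\vartheta-\tilde u^{\bar\alpha^\theta}(t_k,\cdot)\bigr|^2d\bar\nu^\theta_{t_k}.
\end{align*}

\begin{thm}[Stationarity controls the Nash gap]\label{thm:landscape}
Suppose that $(A)$ and $(P)$ hold. If $\theta\in\Theta^q$ and $2\lambda\gamma(\bar\alpha^\theta)\le G$, then
\[
 \cE_\lambda(\bar\alpha^\theta)\le C\bigl(\fg_\lambda(\theta)+\fa_\lambda(\theta)+q^{-1/2}\bigr),
\]
where $C$ depends only on $L,G,c,T,\sigma$ and $S$.
\end{thm}
\begin{proof}
See Section~\ref{sec:p-landscape}.
\end{proof}

The best response in the definition of $\fa_\lambda$ cannot be replaced by the equilibrium drift.

\begin{ex}\label{ex:spurious}
Let $d=r=1$, $T=\sigma=1$, $c=0$ and $K(x,y)=e^{-(x-y)^2}$. Let $\mu_0$ be uniform on $\{0,10\}$ and $\mu_T=\mu_0*\mathcal N(0,1)$. Take the constant drifts $u_\vartheta\equiv\vartheta\in[-15,15]$. This family satisfies (P) and contains the optimal drift $0$, whose cost is zero. With $a=h\sum_k\theta_k$, a Gaussian integral and Jensen's inequality give
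\begin{gather*}
 F_\lambda(\theta)\ge\frac{a^2}2+2\lambda\bigl(\phi(0)-\phi(a)\bigr),\\
 \phi(a)=\frac{2e^{-a^2/5}+e^{-(a-10)^2/5}+e^{-(a+10)^2/5}}{4\sqrt5}.
\end{gather*}
Equality holds when all $\theta_k$ are equal. We have $\phi(10)>\max(\phi(5),\phi(15))$ and $\max_{[5,15]}\phi<\phi(0)$. So for large $\lambda$ and every $q$, the loss has a local minimizer with $a\in(5,15)$ whose value is of order $\lambda$.
\end{ex}

\subsection{Algorithm}

We return to the model \eqref{eq:model}. Fix $N\ge2$ and $M\ge1$. A \emph{batch} consists of the following independent variables: $N$ initial states with law $\mu_0$ and their Brownian increments, targets $Y^1,\dots,Y^N\sim\mu_T$, and frequencies $Z_1,\dots,Z_M\sim\rho_K$ and $\tilde Z_1,\dots,\tilde Z_M\sim\rho_W$. Let $X_k=(X_k^i)_{i\le N}$ be the resulting Euler--Maruyama states at time $t_k$. Following \cite{Nak}, put
\begin{gather*}
 U(z;X)=\frac1{N(N-1)}\sum_{i\ne j}\cos(z\cdot(X^i-X^j)),\\
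 U(z;X,Y)=\frac1{N^2}\sum_{i,j}\cos(z\cdot(X^i-Y^j)).
\end{gather*}
The sample loss is $\hat F_\lambda=\hat F_0+\lambda\hat\gamma^2$, where
\begin{align*}
 \hat F_0(\theta)&=\frac h{2N}\sum_{i=1}^N\sum_{k=0}^{q-1}|u_{\theta_k}(X_k^i)|^2
 +\frac{ch}{2M}\sum_{k=1}^q\sum_{l=1}^MU(\tilde Z_l;X_k),\\
 \hat\gamma^2(\theta)&=\frac1M\sum_{l=1}^M\bigl[U(Z_l;X_q)-2U(Z_l;X_q,Y)+U(Z_l;Y)\bigr].
\end{align*}
By independence and (A), $\EE\hat F_\lambda(\theta)=F_\lambda(\theta)$.

We give $\RR^{qm}$ the Hilbert norm $\|\theta\|^2=q^{-1}\sum_k|\theta_k|_m^2$ and write $\grad$ for the corresponding gradient. It is $qm$ times the vector of partial derivatives. The projection onto $\Theta^q$ acts on each block separately. It sets the negative entries to zero, and then rescales the block if its norm exceeds $R$.

\begin{algorithm}[ht]
\caption{Projected SGD with positive random features}\label{alg:sgd}
\begin{algorithmic}[1]
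\State Draw the features subject to \eqref{eq:accept}, and choose any $\theta^{(0)}\in\Theta^q$.
\For{$i=0,\dots,n-1$}
 \State Draw a fresh batch and compute $\grad\hat F_\lambda(\theta^{(i)})$ by backpropagation.
 \State $\theta^{(i+1)}\gets\Proj_{\Theta^q}\bigl(\theta^{(i)}-n^{-1/2}\grad\hat F_\lambda(\theta^{(i)})\bigr)$
\EndFor
\State Draw $\tau$ independently and uniformly from $\{0,\dots,n-1\}$.
\State \Return the feedback drift $\hat u=u^{\theta^{(\tau)}}$, where $u^\theta(t,x)=u_{\theta_k}(x)$ for $t\in[t_k,t_{k+1})$.
\end{algorithmic}
\end{algorithm}

The drift $u^\theta$ is bounded and Lipschitz in the controlled coordinates, so its SDE has a unique strong solution.

\subsection{Global convergence}

\begin{thm}[Convergence of the trained drift]\label{thm:main}
Suppose that $(A)$ holds. Let $\mu_0,\mu_T$ be arbitrary, $\lambda>0$, $c\in\RR$ and $R=R(4\lambda)$. There is a constant $C$, depending only on $\lambda,c,T,\sigma$ and $S$, such that for all $N\ge2$, all $M,n,m,q\ge1$ and every initialization, the output of Algorithm~\ref{alg:sgd} satisfies
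\[
 \EE\,\cE_\lambda(\hat u)\le C\bigl(n^{-1/4}+m^{-1/2}+q^{-1/2}\bigr).
\]
If $c\ge0$, the same bound holds for $\EE J_\lambda(\hat u)-H_\lambda$.
\end{thm}
\begin{proof}
See Section~\ref{sec:p-main}.
\end{proof}

\begin{rem}[Cost]
The features contain at most $4m$ factors in expectation, and each $U$ can be evaluated in $O(dN)$ operations \cite[Section~3]{Nak}. One iteration therefore takes $O(qNd(m+M))$ operations on average, if each random vector is drawn at cost $O(d)$. With $N=2$ and $M=1$, an expected Nash gap $\varepsilon$ costs at most $Cd\varepsilon^{-8}$ operations.
\end{rem}

For the next statement we add the hypotheses of \cite{Nak}:
\begin{enumerate}
\item[(N)] We have $r=d$, $c\ge0$ and $H_\infty<\infty$. The laws $\mu_0,\mu_T$ have finite second moments. The functions $K(\cdot,0)$ and $W(\cdot,0)$ are integrable, with strictly positive and integrable Fourier transforms.
\end{enumerate}
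Under (N), Theorem~4.9 of \cite{Nak} states the following. If $\lambda_j\to\infty$ and feedback controls $u_j$ satisfy $J_{\lambda_j}(u_j)\le H_\infty+o(1)$, then $J_0(u_j)\to H_\infty$ and $\lambda_j\gamma(u_j)^2\to0$.

\begin{cor}[The planning limit for trained drifts]\label{cor:limit}
Suppose that $(A)$ and $(N)$ hold, and let $\lambda_j\to\infty$. There are integers $n_j,m_j,q_j$, depending only on $j,\lambda_j,c,T,\sigma$ and $S$, for which the outputs $\hat u_j$ of Algorithm~\ref{alg:sgd} with $\lambda=\lambda_j$ and $R=R(4\lambda_j)$ satisfy, almost surely,
\[
 J_{\lambda_j}(\hat u_j)-H_{\lambda_j}\to0,\qquad
 J_0(\hat u_j)\to H_\infty,\qquad
 \lambda_j\gamma(\hat u_j)^2\to0 .
\]
\end{cor}
\begin{proof}
By Theorem~\ref{thm:main} we can choose the integers so that $\EE J_{\lambda_j}(\hat u_j)-H_{\lambda_j}\le2^{-j}$. The non-negative variables $J_{\lambda_j}(\hat u_j)-H_{\lambda_j}$ are then almost surely summable. Since $H_{\lambda_j}\le H_\infty$, the quoted theorem applies pathwise.
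\end{proof}

\subsection{The terminal constraint and a learned penalty}

The constant in Theorem~\ref{thm:main} grows too fast in $\lambda$ to give a polynomial rate for the planning problem. Theorems~\ref{thm:rep} and~\ref{thm:landscape}, however, involve only the product $\lambda\gamma$. We keep this product bounded by training $\lambda$ as well. The device is the familiar representation of a norm as an infimum of quadratics \cite{BJMO}. It leaves the loss affine in $\hat\gamma^2$, so the gradients remain unbiased.

Fix $\beta>0$ and put $\Lambda=4\beta n^{1/10}$. The \emph{learned-penalty algorithm} is Algorithm~\ref{alg:sgd} with $R=R(8\beta)$, applied to the variable
\[
 (\theta,s)\in\Theta^q\times[\log\beta,\log\Lambda],
\]
with squared norm $\|\theta\|^2+s^2$ and sample loss
\begin{equation}\label{eq:learned}
 \frac1\Lambda\Bigl(\hat F_0(\theta)+e^s\hat\gamma^2(\theta)+4\beta^2e^{-s}\Bigr).
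\end{equation}
When $H_\infty<\infty$, define the \emph{defect}
\[
 \mathfrak d(\beta)=H_\infty-\inf_\alpha\{J_0(\alpha)+\beta\gamma(\alpha)\}\ge0 .
\]

\begin{thm}[Convergence for the planning problem]\label{thm:planning}
Suppose that $(A)$ holds, $c\ge0$ and $H_\infty<\infty$. There is a constant $C$, depending only on $\beta,c,T,\sigma$ and $S$, such that for all $N\ge2$, all $M,n,m,q\ge1$ and every initialization, the output of the learned-penalty algorithm satisfies
\[
 \EE\bigl[\,|J_0(\hat u)-H_\infty|+\beta\gamma(\hat u)\bigr]
 \le3\,\mathfrak d(\beta)+C\bigl(n^{-1/10}+m^{-1/2}+q^{-1/2}\bigr).
\]
\end{thm}
\begin{proof}
See Section~\ref{sec:p-planning}.
\end{proof}

\begin{rem}[The defect]\label{rem:defect}
Let $g^*$ belong to the reproducing kernel Hilbert space of $K$. Call it a \emph{multiplier} if some control $\alpha^*$ with terminal law $\mu_T$ minimizes
\[
 \alpha\longmapsto\cK(\alpha)+\int_0^T\!\!\int f_t^{\alpha^*}d\nu_t^\alpha\,dt+\int g^*d\nu_T^\alpha .
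\]
If there is a multiplier of norm at most $\beta$, then $\mathfrak d(\beta)=0$. Indeed, convexity of the interaction gives
\[
 J_0(\alpha)\ge J_0(\alpha^*)-\int g^*d(\nu_T^\alpha-\mu_T)\ge H_\infty-\beta\gamma(\alpha).
\]
For $c=0$ this is a regularity condition on the terminal Schr\"odinger potential. It excludes unbounded potentials, such as those of the Gaussian examples in \cite{Nak}.

Since $\beta\gamma=\inf_{\lambda>0}\{\lambda\gamma^2+\beta^2/(4\lambda)\}$, the equality $\mathfrak d(\beta)=0$ holds exactly when $H_\infty-H_\lambda\le\beta^2/(4\lambda)$ for every $\lambda>0$. In general, $\gamma\le2$ gives $\mathfrak d(2\lambda)\le H_\infty-H_\lambda$. Under (N), Corollary~\ref{cor:limit} therefore shows that $\mathfrak d(\beta)\to0$ as $\beta\to\infty$.
\end{rem}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:reg}}\label{sec:p-reg}

Each factor $\chi$ lies in $[0,1]$. By the Leibniz rule, for $y_1,\dots,y_j\in\RR^r$,
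\begin{equation}\label{eq:leibniz}
 \bigl|\nabla^j\varphi(x;\omega)[y_1,\dots,y_j]\bigr|\le\prod_{a=1}^j\sum_{i=1}^D|\xi_i'\cdot y_a| .
\end{equation}
In particular $|\nabla^j\varphi|\le(\ell-1)^j$. In both cases of the lemma, $b=1+\int p\varphi\,d\sP'$ with $\sP'\in\{\sP,\sP_m\}$, $p\ge0$, $\sP'p^2\le R^2$ and $\sP'\ell^6\le C$. The Cauchy--Schwarz inequality gives $1\le b\le1+R$ and $|\nabla^jb|\le R(\sP'\ell^{2j})^{1/2}\le C$ for $1\le j\le3$. The bounds on $u$ follow from the quotient rule.

By \eqref{eq:leibniz}, for $y\in\RR^r$,
\[
 |\varphi(x+y)-\varphi(x)|+|\nabla\varphi(x+y)-\nabla\varphi(x)|\le\ell\sum_{i=1}^D|\xi_i'\cdot y| .
\]
For $y=\sigma B_t$, the right side has $L^2$ norm at most $\sigma\sqrt t\,\ell^2$. We integrate against $p\,d\sP'$ and use Minkowski's inequality. This proves the last assertion for $b$ and $\nabla b$. For $u$ it follows from
\begin{equation}\label{eq:quotient}
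 \Bigl|\frac{a_1}{b_1}-\frac{a_2}{b_2}\Bigr|\le|a_1-a_2|+|a_2|\,|b_1-b_2|,\qquad b_1,b_2\ge1 .
\end{equation}
\qed

\subsection{Proof of Theorem~\ref{thm:rep}}\label{sec:p-rep}

\noindent(i) \emph{Kernel potentials are positive mixtures up to a constant.}
For a finite signed measure $\mu$ put
\[
 a(\xi,\zeta)=2\frac{d\rho_K}{d\rho}(\xi)\int\cos(\xi\cdot y+\zeta)\mu(dy).
\]
Averaging over $\zeta$ and using $d\rho_K/d\rho\le2$, we get
\[
 K\mu(x)=\int a(\xi,\zeta)\cos(\xi\cdot x+\zeta)\,d\sQ,\qquad
 \|a\|_{L^2(\sQ)}\le2\|\mu\|_K .
\]
The shift $\zeta\mapsto\zeta+\pi$ preserves $\sQ$ and changes the sign of both $a$ and the cosine. Hence
\[
 K\mu(x)=2\int a_+\cos(\xi\cdot x+\zeta)\,d\sQ
 =\int4a_+\,\chi(x;\cdot)\,d\sQ-2\int a_+\,d\sQ ,
\]
and $\|4a_+\|_{L^2(\sQ)}=2\sqrt2\,\|a\|_{L^2(\sQ)}\le6\|\mu\|_K$. The same argument applies to $W$.

We use this for the measures $-\sigma^{-2}hc\,\nu^\alpha_{t_l}$ with the kernel $W$, and for $-2\lambda\sigma^{-2}(\nu_T^\alpha-\mu_T)$ with the kernel $K$. It follows that $-\sigma^{-2}V_l$ differs by a constant from a function
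\[
 y_l(x)=\int w_l\,\chi(x;\cdot)\,d\sQ,
\]
where $w_l\ge0$ and
\[
 \sum_{l=1}^q\|w_l\|_{L^2(\sQ)}\le A:=\frac{6(G+|c|T)}{\sigma^2}.
\]

\medskip\noindent(ii) \emph{Translations only shift the phase.}
Fix $t\in[t_k,t_{k+1})$ and put
\[
 w(\xi,\zeta)=\sum_{l>k}w_l\bigl(\xi,\zeta-\sigma\xi'\cdot B_{t_l-t}\bigr).
\]
Since $\zeta$ is uniform, for every Brownian path we have $w\ge0$, $\|w\|_{L^2(\sQ)}\le A$ and
\[
 \sum_{l>k}y_l(x+\sigma B_{t_l-t})=\int w\,\chi(x;\cdot)\,d\sQ .
\]

\medskip\noindent(iii) \emph{The exponential series produces the product features.}
Collect the constants from (i) with $l>k$ into a factor $c_k>0$. It does not depend on $t$. By \eqref{eq:psi} and Tonelli's theorem,
\[
 c_k\psi^\alpha(t,x)=\EE\exp\Bigl(\int w\,\chi(x;\cdot)\,d\sQ\Bigr)
 =1+\int p(\omega)\varphi(x;\omega)\sP(d\omega),
\]
where
\[
 p(\omega)=\frac{2^D}{D!}\,\EE\prod_{i=1}^Dw(\xi_i,\zeta_i)\ge0
\]
and the expectation is over $B$. Jensen's inequality gives
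\[
 \sP p^2\le\sum_{j\ge1}2^{-j}\frac{4^jA^{2j}}{(j!)^2}
 \le\Bigl(\sum_{j\ge0}\frac{(\sqrt2A)^j}{j!}\Bigr)^2\le e^{4A}=R(G)^2 .
\]
\qed

\subsection{Proof of Lemma~\ref{lem:approx}}\label{sec:p-approx}

We compare support functions, as in the approximation of zonoids by random zonotopes \cite{BLM}. Let $E=L^4(\nu;\RR^{1+r})$ and $\Phi_\omega=(\varphi(\cdot\,;\omega),\nabla\varphi(\cdot\,;\omega))\in E$. Then $|\Phi_\omega(x)|\le\ell(\omega)$ for every $x$. For $y$ in the unit ball of $E^*$ put $\eta_y(\omega)=\langle y,\Phi_\omega\rangle_+^2$. If $p\ge0$ and $\sP p^2\le R^2$, then
\[
 \Bigl\langle y,\int p\,\Phi_\omega\,d\sP\Bigr\rangle\le R(\sP\eta_y)^{1/2},
 \qquad
 \max_{\vartheta\in\Theta}\Bigl\langle y,\frac1m\sum_j\vartheta_j\Phi_{\omega_j}\Bigr\rangle=R(\sP_m\eta_y)^{1/2}.
\]
By the Hahn--Banach theorem, the distance from $z\in E$ to a compact convex set $\mathcal Z$ equals $\sup_{\|y\|\le1}\{\langle y,z\rangle-\max_{\mathcal Z}\langle y,\cdot\rangle\}$. Since $\sqrt a-\sqrt b\le\sqrt{(a-b)_+}$, we obtain
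\[
 \delta(\nu)^2\le R^2\sup_{\|y\|\le1}(\sP-\sP_m)\eta_y .
\]

First let the $\omega_j$ be i.i.d., without the condition \eqref{eq:accept}. Let $\epsilon_j$ be independent random signs. We use the contraction inequality in the following form \cite{MZ}: if each $\phi_j$ is $L_j$-Lipschitz and $\mathcal T\subset\RR^m$ is bounded, then
\[
 \EE\sup_{t\in\mathcal T}\sum_j\epsilon_j\phi_j(t_j)\le\EE\sup_{t\in\mathcal T}\sum_j\epsilon_jL_jt_j .
\]
With $\ell_j=\ell(\omega_j)$, the map $t\mapsto t_+^2$ is $2\ell_j$-Lipschitz on $[-\ell_j,\ell_j]$. Symmetrization and contraction therefore give
\[
 \EE\sup_y(\sP-\sP_m)\eta_y
 \le\frac2m\EE\sup_y\sum_j\epsilon_j\eta_y(\omega_j)
 \le\frac4m\EE\Bigl\|\sum_j\epsilon_j\ell_j\Phi_{\omega_j}\Bigr\|_E .
\]
Euclidean vectors satisfy $\EE|\sum_j\epsilon_ja_j|^4\le3(\sum_j|a_j|^2)^2$. We apply this at each $x$, integrate against $\nu$, and use Jensen's inequality. The last expression is then at most $4\cdot3^{1/4}(\sP\ell^4/m)^{1/2}$.

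Finally, the event \eqref{eq:accept} has probability at least $1/2$. Conditioning on it at most doubles $\EE\,\delta(\nu)^2$.
\qed

\subsection{Proof of Theorem~\ref{thm:landscape}}\label{sec:p-landscape}

Fix $\theta$. Write $\bar\alpha=\bar\alpha^\theta$ and $\bar\nu=\bar\nu^\theta$, and let $V_l,\psi,\tilde u$ be the objects in \eqref{eq:psi} for $\bar\alpha$. They remain fixed when $\theta$ is perturbed below. By Theorem~\ref{thm:rep}, Lemma~\ref{lem:reg} applies to $c_k\psi(t,\cdot)$ and $\tilde u(t,\cdot)$. In particular, the residual
\[
 w_t=\bar\alpha_t-\tilde u(t,\bar X_t)
\]
is bounded by a constant $L_1\ge1$ that depends only on $L,G,c,T,\sigma,S$. Whenever $t$ and $k$ occur together, $t\in[t_k,t_{k+1})$.

\medskip\noindent(i) \emph{The Nash gap is bounded by the squared residual.}
For a control $\alpha$ put
\[
 I_h(\alpha)=\cK(\alpha)+\sum_{l=1}^q\EE V_l(X^\alpha_{t_l}).
\]
On each grid interval $\psi$ solves the backward heat equation. Thus $\cV=-\sigma^2\log\psi$ satisfies
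\[
 \partial_t\cV+\frac{\sigma^2}2\Delta\cV=\frac12|\nabla\cV|^2,\qquad
 \cV(t_l-,\cdot)=V_l+\cV(t_l,\cdot),\qquad\cV(T,\cdot)=0 .
\]
The derivatives in this equation are bounded, and $\nabla\cV=-\tilde u$. Apply It\^o's formula on each interval, treating the frozen coordinates as parameters, and sum. This gives the verification identity
\begin{equation}\label{eq:verify}
 I_h(\alpha)=\int\cV(0,\cdot)\,d\mu_0+\frac12\EE\int_0^T|\alpha_t-\tilde u(t,X_t^\alpha)|^2dt .
\end{equation}

Next we compare $I_h(\alpha)$ with $I(\alpha\,|\,\bar\alpha)$. By \eqref{eq:coupling},
\[
 \|\nu_t^\alpha-\nu_{t_{k+1}}^\alpha\|_W\le C\Bigl(\sqrt h+\EE\int_{t_k}^{t_{k+1}}|\alpha_s|\,ds\Bigr),
\]
and the same bound holds for $\bar\alpha$. The running cost at time $t$ is $c\langle\bar\nu_t,\nu_t^\alpha\rangle_W$. Hence
\[
 |I(\alpha\,|\,\bar\alpha)-I_h(\alpha)|\le C\sqrt h\,(1+\cK(\alpha)).
\]
We have $|f_t^{\bar\alpha}|\le|c|$ and $|g^{\bar\alpha}|\le G$. Comparison with the zero control shows that the infimum in $\cE_\lambda(\bar\alpha)$ can be restricted to $\cK(\alpha)\le2(|c|T+G)$. Since also $\cK(\bar\alpha)\le L^2T/2$, identity \eqref{eq:verify} yields
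\begin{equation}\label{eq:gap-residual}
 \cE_\lambda(\bar\alpha)\le\frac12\int_0^T\EE|w_t|^2dt+C\sqrt h .
\end{equation}

\medskip\noindent(ii) \emph{The directional derivative.}
Let $\theta+v\in\Theta^q$ and $\theta^s=\theta+sv$ for $s\in[0,1]$. Put
\begin{gather*}
 z_t=\partial_\vartheta u_{\theta_k}(\bar X_{t_k})[v_k],\qquad
 \cM_t=\int_0^tz_{t'}\cdot dB_{t'},\\
 y_t^s=(u_{\theta_k^s}-u_{\theta_k})(\bar X_{t_k}).
\end{gather*}
By Girsanov's theorem, the state process of $\bar\alpha^{\theta^s}$ has the law that $\bar X$ has under $\mathcal Z^s\,d\PP$, where
\[
 \mathcal Z^s=\exp\Bigl(\frac1\sigma\int_0^Ty_t^s\cdot dB_t-\frac1{2\sigma^2}\int_0^T|y_t^s|^2dt\Bigr).
\]
By (P), $y^s/s\to z$ boundedly. Hence $(\mathcal Z^s-1)/s\to\cM_T/\sigma$ in $L^2$. In particular the marginals move by $O(s)$ in total variation. Expanding the squares as in \eqref{eq:expand}, we find
\[
 F_\lambda(\theta^s)-F_\lambda(\theta)=I_h(\bar\alpha^{\theta^s})-I_h(\bar\alpha)+O(s^2).
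\]
By \eqref{eq:verify},
\[
 I_h(\bar\alpha^{\theta^s})=\int\cV(0,\cdot)\,d\mu_0+\frac12\EE\Bigl[\mathcal Z^s\int_0^T|w_t+y_t^s|^2dt\Bigr].
\]
We differentiate at $s=0$ and use the martingale property of $\cM$. This gives
\begin{equation}\label{eq:derivative}
 -\fg_\lambda(\theta)\le\frac d{ds}F_\lambda(\theta^s)\Big|_{s=0+}
 =\int_0^T\EE[w_t\cdot z_t]\,dt+\frac1{2\sigma}\int_0^T\EE\bigl[|w_t|^2\cM_t\bigr]dt .
\end{equation}
The last term has no sign. It accounts for the change in the states visited later.

\medskip\noindent(iii) \emph{The direction.}
Let $\hat\theta_k$ attain the $k$th minimum in $\fa_\lambda(\theta)$. Put
\[
 e_t=u_{\hat\theta_k}(\bar X_{t_k})-\tilde u(t,\bar X_t),\qquad
 \varepsilon=\int_0^T\EE|e_t|^2dt .
\]
Since $\psi(t_k,x)=\EE\,\psi(t,x+\sigma B_{t-t_k})$, Lemma~\ref{lem:reg} and \eqref{eq:quotient} give $|\tilde u(t_k,x)-\tilde u(t,x)|\le C\sqrt h$. The same lemma gives $\EE|\tilde u(t,\bar X_t)-\tilde u(t,\bar X_{t_k})|^2\le Ch$. Therefore
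\begin{equation}\label{eq:eps}
 \varepsilon\le2\fa_\lambda(\theta)+Ch .
\end{equation}
Now set
\[
 \kappa=\Bigl(\frac{4L^2L_1}\sigma\Bigr)^2,\qquad
 a_t=e^{\kappa(t_k-T)},\qquad
 v_k=a_{t_k}(\hat\theta_k-\theta_k).
\]
Since $0<a_t\le1$ and $\Theta$ is convex, $\theta+v\in\Theta^q$. By (P),
\[
 z_t=-a_t\varpi_t(w_t-e_t),\qquad\varpi_t\in[1/L,L].
\]

\medskip\noindent(iv) \emph{Absorbing the term without a sign.}
If $h>1/\kappa$, the theorem follows from \eqref{eq:gap-residual}, because $|w_t|^2\le L_1^2\sqrt{\kappa h}$. So let $h\le1/\kappa$, and put
\[
 \cD=\int_0^Ta_t\,\EE|w_t|^2dt .
\]
From $w\cdot(w-e)\ge(|w|^2-|e|^2)/2$ we get
\begin{equation}\label{eq:first}
 \int_0^T\EE[w_t\cdot z_t]\,dt\le-\frac{\cD}{2L}+\frac{L\varepsilon}2 .
\end{equation}
For $0\le s<T$ we have
\[
 \int_s^T\frac{a_s}{a_t}\,dt\le\frac h{1-e^{-\kappa h}}\le h+\frac1\kappa\le\frac2\kappa .
\]
The It\^o isometry and Fubini's theorem then give
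\[
 \int_0^T\frac{\EE\cM_t^2}{a_t}\,dt
 \le2L^2\int_0^Ta_s\,\EE\bigl[|w_s|^2+|e_s|^2\bigr]\int_s^T\frac{a_s}{a_t}\,dt\,ds
 \le\frac{4L^2}\kappa(\cD+\varepsilon).
\]
Using $|w_t|\le L_1$, the Cauchy--Schwarz inequality and the choice of $\kappa$, we obtain
\begin{equation}\label{eq:second}
 \frac1{2\sigma}\int_0^T\EE\bigl[|w_t|^2|\cM_t|\bigr]dt
 \le\frac{L_1}{2\sigma}\,\cD^{1/2}\,\frac{2L}{\sqrt\kappa}(\cD+\varepsilon)^{1/2}
 \le\frac{\cD+\varepsilon}{4L}.
\end{equation}
Inserting \eqref{eq:first} and \eqref{eq:second} into \eqref{eq:derivative} gives $\cD\le4L(\fg_\lambda(\theta)+L\varepsilon)$. Finally, $\int_0^T\EE|w_t|^2dt\le e^{\kappa T}\cD$. The theorem now follows from \eqref{eq:gap-residual} and \eqref{eq:eps}.
\qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:p-main}

We need four lemmas. The first three concern the model \eqref{eq:model}, and their constants are uniform over all features that satisfy \eqref{eq:accept}. Let $\nu^0$ be the flow of the zero control, and put
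\[
 \bar\delta^2=\frac1q\sum_{k=0}^{q-1}\delta(\nu^0_{t_k})^2 .
\]
By Lemma~\ref{lem:approx}, $\EE\,\bar\delta^2\le Cm^{-1/2}$.

\begin{lem}\label{lem:combined}
If $R\ge R(G)$, $\theta\in\Theta^q$ and $2\lambda\gamma(\bar\alpha^\theta)\le G$, then
\[
 \cE_\lambda(\bar\alpha^\theta)\le C\bigl(\fg_\lambda(\theta)+\bar\delta^2+q^{-1/2}\bigr).
\]
\end{lem}
\begin{proof}
By Theorem~\ref{thm:rep} and \eqref{eq:quotient}, for each $k$ there is $\vartheta\in\Theta$ with
\[
 \bigl\|u_\vartheta-\tilde u^{\bar\alpha^\theta}(t_k,\cdot)\bigr\|_{L^4(\nu^0_{t_k})}\le C\delta(\nu^0_{t_k}).
\]
Since $|\bar\alpha^\theta|\le C$, Girsanov's theorem shows that $d\bar\nu^\theta_{t_k}/d\nu^0_{t_k}$ has norm at most $C$ in $L^2(\nu^0_{t_k})$. The Cauchy--Schwarz inequality gives $\fa_\lambda(\theta)\le C\bar\delta^2$. Now apply Theorem~\ref{thm:landscape}.
\end{proof}

\begin{lem}\label{lem:transfer}
For every $\theta\in\Theta^q$,
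\begin{gather*}
 |J_0(u^\theta)-J_0(\bar\alpha^\theta)|+|\gamma(u^\theta)-\gamma(\bar\alpha^\theta)|\le Cq^{-1/2},\\
 |\cE_\lambda(u^\theta)-\cE_\lambda(\bar\alpha^\theta)|\le C(1+\lambda)q^{-1/2}.
\end{gather*}
\end{lem}
\begin{proof}
Let $X$ solve the SDE with drift $u^\theta$, driven by the same $X_0$ and $B$ as $\bar X$. By Lemma~\ref{lem:reg},
\[
 \|u^\theta(t,X_t)-\bar\alpha^\theta_t\|_{L^2}\le C\|X_t-\bar X_t\|_{L^2}+C\sqrt h .
\]
By Gronwall's inequality both norms are at most $C\sqrt h$. The two energies therefore differ by at most $C\sqrt h$. By \eqref{eq:coupling}, the same holds for the two flows in $\|\cdot\|_K$ and $\|\cdot\|_W$. This proves the first bound.

For the second, write
\[
 I(\tilde\alpha\,|\,\alpha)=\cK(\tilde\alpha)+c\int_0^T\langle\nu_t^\alpha,\nu_t^{\tilde\alpha}\rangle_W\,dt
 +2\lambda\langle\nu_T^\alpha-\mu_T,\nu_T^{\tilde\alpha}\rangle_K .
\]
Replacing $u^\theta$ by $\bar\alpha^\theta$ in either argument changes this by at most $C(1+\lambda)\sqrt h$, uniformly in the other argument.
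\end{proof}

\begin{lem}\label{lem:smooth}
Let $\hat A$ be $\hat F_0$ or $\hat\gamma^2$. There is a random variable $\Xi$, depending only on the batch and satisfying $\EE\,\Xi^2\le C$, such that for all $\theta\in\Theta^q$ and $v\in\RR^{qm}$,
\[
 |\hat A(\theta)|\le C,\qquad
 |\partial\hat A(\theta)[v]|\le\Xi\|v\|,\qquad
 |\partial^2\hat A(\theta)[v,v]|\le\Xi\|v\|^2 .
\]
\end{lem}
\begin{proof}
The first bound is immediate. For the others, note that $\hat A$ is smooth on a neighbourhood of $\Theta^q$. Put $b^{v_k}=m^{-1}\sum_jv_{k,j}\varphi(\cdot\,;\omega_j)$. Then
\[
 \partial_\vartheta u[v_k]=\sigma^2\nabla\frac{b^{v_k}}{b_\vartheta},\qquad
 \partial_\vartheta^2u[v_k,v_k]=-\sigma^2\nabla\Bigl(\frac{b^{v_k}}{b_\vartheta}\Bigr)^2 .
\]
As in Section~\ref{sec:p-reg}, $|\nabla^jb^{v_k}|\le C|v_k|_m$ for $0\le j\le2$. Thus $\partial_\vartheta u[v_k]$ and its spatial gradient are bounded by $C|v_k|_m$, and $|\partial_\vartheta^2u[v_k,v_k]|\le C|v_k|_m^2$.

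Consider one Euler path, and let dots denote derivatives along $v$. We have $\dot X_0=\ddot X_0=0$ and
\begin{align*}
 \dot X_{k+1}&=\dot X_k+h\bigl(\nabla u[\dot X_k]+\partial_\vartheta u[v_k]\bigr),\\
 \ddot X_{k+1}&=\ddot X_k+h\bigl(\nabla u[\ddot X_k]+\nabla^2u[\dot X_k,\dot X_k]
 +2\nabla\partial_\vartheta u[v_k][\dot X_k]+\partial_\vartheta^2u[v_k,v_k]\bigr).
\end{align*}
Since $h\sum_k|v_k|_m^2=T\|v\|^2$, the discrete Gronwall inequality gives $|\dot X_k|\le C\|v\|$ and $|\ddot X_k|\le C\|v\|^2$. Both vectors lie in $\RR^r$.

The expressions in parentheses are the first two derivatives of $u_{\theta_k}(X_k)$. They are bounded by $C(\|v\|+|v_k|_m)$ and $C(\|v\|^2+|v_k|_m^2)$. Summing over $k$ bounds the derivatives of the energy term by $C\|v\|$ and $C\|v\|^2$. A cosine with frequency $z$ has first derivative at most $C|z'|\,\|v\|$ and second derivative at most $C(|z'|+|z'|^2)\|v\|^2$. We may therefore take
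\[
 \Xi=C\Bigl(1+\frac1M\sum_{l=1}^M\bigl(|Z_l'|^2+|\tilde Z_l'|^2\bigr)\Bigr).\qedhere
\]
\end{proof}

By Lemma~\ref{lem:smooth}, we can differentiate twice under the expectation. Hence $\grad\hat F_\lambda$ is an unbiased estimator of $\grad F_\lambda$, with second moment at most $C(1+\lambda)^2$. Moreover $\grad F_\lambda$ is $C(1+\lambda)$-Lipschitz on $\Theta^q$.

The last lemma is a version of \cite{DD}. We include the proof because we need stationarity at the iterate itself.

\begin{lem}\label{lem:sgd}
Let $\mathcal X$ be a compact convex subset of a Euclidean space, and let $\Gamma\ge1$. Suppose that $F$ has a $\Gamma$-Lipschitz gradient and oscillation at most $\Gamma$ on $\mathcal X$. Let $x_0\in\mathcal X$ and $x_{i+1}=\Proj_{\mathcal X}(x_i-n^{-1/2}\hat g_i)$. Suppose that, given the past, $\hat g_i$ has mean $\grad F(x_i)$ and second moment at most $\Gamma^2$. Put
\[
 \fs_F(x)=\sup_{y\in\mathcal X}\frac{\langle\grad F(x),x-y\rangle}{1+\|x-y\|}\ge0 .
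\]
If $\tau$ is independent and uniform on $\{0,\dots,n-1\}$, then $\EE\,\fs_F(x_\tau)^2\le32\Gamma^3n^{-1/2}$.
\end{lem}
\begin{proof}
Let $\Psi(x)=\min_{y\in\mathcal X}\{F(y)+\Gamma\|y-x\|^2\}$. Let $\hat x$ be the unique minimizer, and put $\varrho(x)=\|\hat x-x\|$. From $F(\hat x)+\Gamma\varrho^2\le F(x)$ we get $\varrho\le1$ and
\[
 \langle\grad F(x),\hat x-x\rangle\le F(\hat x)-F(x)+\frac\Gamma2\varrho^2\le-\frac\Gamma2\varrho^2 .
\]
The projection is non-expansive, so
\[
 \Psi(x_{i+1})\le F(\hat x_i)+\Gamma\|\hat x_i-x_i+n^{-1/2}\hat g_i\|^2 .
\]
Taking expectations gives
\[
 \EE\Psi(x_{i+1})\le\EE\Psi(x_i)-\Gamma^2n^{-1/2}\EE\varrho(x_i)^2+\Gamma^3n^{-1}.
\]
The oscillation of $\Psi$ is at most $\Gamma$. Summing over $i$ yields $\EE\varrho(x_\tau)^2\le2\Gamma n^{-1/2}$.

Optimality of $\hat x$ gives $\langle\grad F(\hat x),\hat x-y\rangle\le2\Gamma\varrho\|\hat x-y\|$ for $y\in\mathcal X$. At the iterates, $\|\grad F\|\le\Gamma$ by Jensen's inequality. Therefore, at $x=x_i$,
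\[
 \langle\grad F(x),x-y\rangle\le\Gamma\varrho+3\Gamma\varrho\|\hat x-y\|\le4\Gamma\varrho\,(1+\|x-y\|).
\]
Thus $\fs_F(x_i)\le4\Gamma\varrho(x_i)$, which proves the lemma.
\end{proof}

We can now prove the theorem. Condition on the features. By Lemma~\ref{lem:smooth}, Lemma~\ref{lem:sgd} applies to $F_\lambda$ on $\Theta^q$ with $\Gamma=C(1+\lambda)$. This set has diameter at most $2R$, so $\fg_\lambda\le(1+2R)\fs_{F_\lambda}$. Allowing $C$ to depend on $\lambda$, we get
\[
 \EE\,\fg_\lambda(\theta^{(\tau)})\le Cn^{-1/4}.
\]
Since $\gamma\le2$, Lemma~\ref{lem:combined} applies to every $\theta\in\Theta^q$ with $G=4\lambda$. Together with Lemma~\ref{lem:transfer} it gives
\[
 \EE\,\cE_\lambda(\hat u)
 \le C\bigl(\EE\,\fg_\lambda(\theta^{(\tau)})+\EE\,\bar\delta^2+q^{-1/2}\bigr)
 \le C\bigl(n^{-1/4}+m^{-1/2}+q^{-1/2}\bigr).
\]
The assertion for $c\ge0$ follows from \eqref{eq:convex}.
\qed

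\subsection{Proof of Theorem~\ref{thm:planning}}\label{sec:p-planning}

Let $F$ be the expectation of \eqref{eq:learned} over the batch. On the domain of the algorithm, the coefficients $1/\Lambda$, $e^s/\Lambda$ and $4\beta^2e^{-s}/\Lambda$ are bounded by $C$, and so are their first two derivatives in $s$. By Lemma~\ref{lem:smooth}, Lemma~\ref{lem:sgd} applies with $\Gamma=C$.

Let $(\theta,s)$ be the iterate with index $\tau$, and abbreviate
\[
 \lambda=e^s,\quad\gamma=\gamma(\bar\alpha^\theta),\quad
 J_0=J_0(\bar\alpha^\theta),\quad\cE=\cE_\lambda(\bar\alpha^\theta),\quad
 \fs=\Lambda\,\fs_F(\theta,s).
\]
Then $\EE\,\fs^2\le C\Lambda^2n^{-1/2}$. Varying only $\theta$ in the definition of $\fs_F$ gives $\fg_\lambda(\theta)\le(1+2R)\fs$. Next, $\Lambda\,\partial_sF=\lambda\gamma^2-4\beta^2/\lambda$. We vary only $s$, by $\pm\log2$, and use $1+1/\log2<3$. This gives
\begin{align}
 \lambda\gamma^2-4\beta^2/\lambda&\le3\fs\quad\text{if }\lambda\ge2\beta,\label{eq:down}\\
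 4\beta^2/\lambda-\lambda\gamma^2&\le3\fs\quad\text{if }\lambda\le\Lambda/2.\label{eq:up}
\end{align}

Let $\Omega_0$ be the event $\{\Lambda\fs\le4\beta^2\}$. Chebyshev's inequality gives
\[
 \PP(\Omega_0^c)\le C\Lambda^4n^{-1/2}\le Cn^{-1/10}.
\]
On $\Omega_0$ we have $\lambda\gamma\le4\beta$. For $\lambda<2\beta$ this follows from $\gamma\le2$. For $\lambda\ge2\beta$, inequality \eqref{eq:down} gives $\lambda^2\gamma^2\le4\beta^2+3\Lambda\fs\le16\beta^2$. So Lemma~\ref{lem:combined} applies on $\Omega_0$ with $G=8\beta$, and its constant does not depend on $\lambda$:
\begin{equation}\label{eq:E-good}
 \cE\le C\bigl(\fs+\bar\delta^2+q^{-1/2}\bigr)\quad\text{on }\Omega_0 .
\end{equation}

By \eqref{eq:convex} and the definition of the defect,
\begin{equation}\label{eq:sandwich}
 J_0+2\lambda\gamma^2-\cE\le H_\infty\le J_0+\beta\gamma+\mathfrak d(\beta).
\end{equation}
We bound $\beta\gamma$ in three cases.
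\begin{enumerate}[label=\textup{(\alph*)}]
\item If $\lambda\gamma\ge\beta$, then \eqref{eq:sandwich} gives $\beta\gamma\le(2\lambda\gamma-\beta)\gamma\le\cE+\mathfrak d(\beta)$.
\item If $\lambda\gamma<\beta$ and $\lambda>\Lambda/2$, then $\beta\gamma\le2\beta^2/\Lambda$.
\item If $\lambda\gamma<\beta$ and $\lambda\le\Lambda/2$, then \eqref{eq:up} gives $\beta\gamma\le\beta^2/\lambda\le\fs$.
\end{enumerate}
Also, \eqref{eq:sandwich} gives $|J_0-H_\infty|\le\max\{\cE,\beta\gamma+\mathfrak d(\beta)\}$. In all cases, therefore,
\[
 |J_0-H_\infty|+\beta\gamma\le3\,\mathfrak d(\beta)+2\bigl(\cE+\fs+2\beta^2/\Lambda\bigr).
\]
On $\Omega_0$ we combine this with \eqref{eq:E-good}. On $\Omega_0^c$ the left side is at most $\mathfrak d(\beta)+C$, by $0\le J_0\le C$, $H_\infty\ge0$ and the second inequality in \eqref{eq:sandwich}. Since $\EE\,\fs\le C\Lambda n^{-1/4}\le Cn^{-1/10}$, taking expectations proves the stated bound for $\bar\alpha^\theta$. The first estimate of Lemma~\ref{lem:transfer} transfers it to $\hat u=u^\theta$.
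\qed

\section{Conclusion}\label{sec:conclusion}

For kernels satisfying (A), the random Fourier $U$-statistic loss of \cite{Nak} can be trained to an approximate equilibrium by projected SGD with a fixed batch size. Two properties of the drift model make this possible. Its time steps can be moved independently along directions of the form \eqref{eq:pseudo}, and it approximates all best responses with bounded coefficients. For repulsive interactions the trained drift is nearly optimal. A learned penalty extends the polynomial rate to the planning problem when the constraint has a multiplier in the Hilbert space of the terminal kernel.

\paragraph{Future directions.}
We do not know the optimal exponents, or the true dependence of the constants on $\lambda$ and $\sigma$. Polynomial rates for planning problems with unbounded multipliers remain open. Theorem~\ref{thm:landscape} reduces the question for multilayer networks with separate output layers to one of approximation: whether the trained hidden layers continue to approximate the current best response.

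\end{document}
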